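\documentclass[12pt]{llncs}
\usepackage{fullpage,amsmath}
\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\!\left({#1}\right)}}
\newcommand{\occ}{\mathsf{occ}}
\newtheorem{open}{Open Problem}

\begin{document}

\title{On Entropy-Only Bounds for Fixed Alphabets:\\the Optimal Coefficient with Two Streams of Linear Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Gagie showed that two read/write streams suffice to achieve an entropy-only bound for a string $s$ of $n$ characters, with coefficient $5+\epsilon$, $\Oh{\log^2 n}$ passes and streams long enough to hold a suffix array. We improve the coefficient, the passes and the length together. For any fixed alphabet size $\sigma$ and constant $\epsilon>0$, we show how to store $s$ in $2nH_k^*(s)+\Oh{\sigma^{(1+\epsilon)k}}$ bits, for all $k$ simultaneously, and how to recover it, using $\Oh{\log n}$ bits of memory and $\Oh{\log n}$ passes over two streams of $\Oh{n}$ bits. We assume the decoder can detect the end of its input. No lossless code has a coefficient smaller than 2. With streams of polynomial length, the additive term drops to $\Oh{\sigma^k}$.
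\end{abstract}

\section{Introduction} \label{sec:introduction}

In Grohe and Schweikardt's model of read/write streams~\cite{GS05}, a machine with a small memory processes a large file by sweeping a few times over a few disks. Gagie~\cite{Gag12} asked how well such a machine can compress a string $s$ of $n$ characters over an alphabet of size $\sigma$. He considered in particular Manzini's entropy-only bounds~\cite{Man01}, which have the form
\begin{equation} \label{eq:form}
\lambda\, nH_k^*(s)+\kappa\log n+g_k \quad\mbox{bits, for all $k$ simultaneously.}
\end{equation}
Here $H_k^*$ is the $k$th-order modified empirical entropy and $g_k$ does not depend on $s$ or $n$. His main theorem says that, with polylogarithmic memory and passes, two streams are necessary and sufficient for such a bound. (The proof of necessity needs $g_k$ to grow moderately; any $g_k=\sigma^{\mathcal{O}(k)}$ will do.) His two-stream algorithm computes the Burrows-Wheeler Transform (BWT)~\cite{BW94} from a suffix array, uses $\Oh{\log n}$ bits of memory and $\Oh{\log^2 n}$ passes, and inherits Manzini's coefficients $\lambda=5+\epsilon$ and $\kappa=1$. He also showed that constant memory and $\Oh{\log n}$ passes suffice with more streams, by applying a general simulation of logarithmic space~\cite{CY91,HS08}.

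Two questions remain. The first is how small the coefficients can be. Even without restrictions on resources, the bounds we know of have $\kappa=1$ and $\lambda=2.69+\epsilon$~\cite{GM10}, $\lambda=2.5$~\cite{FGMS05} or $\lambda=2$~\cite{GGV08}. Thus $\lambda+\kappa\geq3$ in all of them, whereas counting shows only that $\lambda+\kappa\geq2$. The second question is how long the streams must be. A suffix array takes $\Theta(n\log n)$ bits, and the general simulation writes streams of polynomial length. Fran\c{c}ois, Jain and Magniez~\cite{FJM14} argued that such expansion should be treated as a resource, and it is especially unwelcome when our purpose is to save disk space.

In this paper we answer both questions for fixed alphabets. Our main result, Theorem~\ref{thm:main}, is that for any constants $1<\lambda\leq2$ and $\epsilon>0$ we can store $s$ in
\[\lambda\, nH_k^*(s)+(2-\lambda)\log n+\Oh{\sigma^{(1+\epsilon)k}}\]
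bits, for all $k$ simultaneously, and recover it, with $\Oh{\log n}$ bits of memory and $\Oh{\log n}$ passes over two streams of length $\Oh{n}$. The encodings are not prefix-free, so the decoder must be able to detect the end of its input. The table below compares the case $\lambda=2$ with Gagie's results.

\begin{center}
\small
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}c@{\quad}l}
& streams & memory & passes & length & bound\\ \hline
\cite{Gag12} & 2 & $\Oh{\log n}$ & $\Oh{\log^2 n}$ & $\Omega(n\log n)$ & $(5+\epsilon)nH_k^*+\log n+g_k$\\
\cite{Gag12} & $\Oh{1}$ & $\Oh{1}$ & $\Oh{\log n}$ & $n^{\mathcal{O}(1)}$ & $(2.69+\epsilon)nH_k^*+\log n+g_k$\\
Theorem~\ref{thm:polynomial} & 2 & $\Oh{\log n}$ & $\Oh{\log n}$ & $\Oh{n^3}$ & $2nH_k^*+\Oh{\sigma^k}$\\
Theorem~\ref{thm:main} & 2 & $\Oh{\log n}$ & $\Oh{\log n}$ & $\Oh{n}$ & $2nH_k^*+\Oh{\sigma^{(1+\epsilon)k}}$
\end{tabular}
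\end{center}

We do not use the BWT. In Section~\ref{sec:tools} we collect the operations we use instead. In Section~\ref{sec:entropy-only} we give a code with $\lambda+\kappa=2$, and show that it needs only linear-length streams when $s$ is extremely compressible. In Section~\ref{sec:linear} we handle all other strings, with an arithmetic code that can be decoded by sorting a constant number of times. The number of streams and the sum $\lambda+\kappa$ in our main result are optimal, and the length is optimal up to a constant factor. We make no such claim for the passes or the additive term.

\section{Scanning and sorting} \label{sec:tools}

Throughout, $\sigma\geq2$ is a constant and logarithms are binary. Hidden constants may depend on $\sigma$ and on other parameters declared constant, but never on $s$, $n$ or $k$. We assume $n$ exceeds a suitable constant, since shorter strings can be written verbatim after a flag bit.

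A stream is a tape over a constant-size alphabet, and its length is the number of cells ever used. A pass is a left-to-right sweep of one head, followed by a rewind. The first stream initially holds the input, whose end is marked, and the output is left on a stream. Computation in memory is free. All our algorithms are deterministic, and we measure a decoder's resources in terms of the length $n$ of the string it recovers.

We keep a constant number of lists side by side on the first stream and use the second as scratch space. Each list consists of polynomially many records of $\Oh{\log n}$ bits. A \emph{scan} reads one list and writes another, using $\Oh{\log n}$ bits of memory. Scanning, concatenating and deleting lists take $\Oh{1}$ passes. Since our keys are short, we can use radix sort.

\begin{lemma} \label{lem:sort}
With two streams, we can sort a list by $\Oh{\log n}$-bit keys using $\Oh{\log n}$ bits of memory, $\Oh{\log n}$ passes and length proportional to that of the list.
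\end{lemma}

\begin{proof}
For each bit of the keys, starting with the least significant, we copy to the second stream the records in which that bit is 0, then those in which it is 1, and then copy the result back. \qed
\end{proof}

Given a table and a list of queries, a \emph{lookup} attaches to each query the last table entry whose key does not exceed the query's, or the total weight of all such entries. We perform it by sorting the entries and queries together, scanning, and sorting the queries back into their original order.

The next lemma is a simple form of the copying technique used by Chen and Yap~\cite{CY91} and by Hernich and Schweikardt~\cite{HS08}.

\begin{lemma} \label{lem:reread}
Suppose a procedure with $\Oh{\log n}$ bits of memory reads a string $X$ at most $R$ times, for a known $R=n^{\mathcal{O}(1)}$, and writes a string $Y$ from left to right. With two streams, we can run it using $\Oh{\log n}$ bits of memory, $\Oh{\log n}$ passes and length $\Oh{R|X|+|Y|}$.
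\end{lemma}

\begin{proof}
We double $X$ a total of $\lceil\log R\rceil$ times, using $\Oh{1}$ passes each time. We then run the procedure in one pass, giving it a fresh copy for each reading and writing $Y$ on the second stream. \qed
\end{proof}

Finally, we use integer arithmetic coding~\cite{WNC87} in the following form. Registers of $\lceil\log(16Un)\rceil$ bits are enough: rounding then costs at most $1/n$ bits per step, and termination costs 2 bits.

\begin{theorem}[Witten, Neal and Cleary, 1987] \label{thm:WNC}
Let $U=n^{\mathcal{O}(1)}$ and let $[l_1,r_1),[l_2,r_2),\ldots$ be at most $n$ nonempty subintervals of $[0,U)$ with integer endpoints. With one scan we can encode them in at most $\sum_i\log\frac{U}{r_i-l_i}+4$ bits. A decoder with $\Oh{\log n}$ bits of memory, given this code followed by any bits, produces an integer in $[l_1,r_1)$; on being told $l_1$ and $r_1$, it produces an integer in $[l_2,r_2)$; and so on. It reads the next $\Oh{\log n}$ bits at each step.
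\end{theorem}

\section{Entropy-only bounds} \label{sec:entropy-only}

Let $\occ(a,x)$ be the number of occurrences of $a$ in $x$, and let $w_s$ be the string of characters that immediately follow the occurrences of $w$ in $s$. The empirical entropies are defined by
\[|x|H_0(x)=\sum_a\occ(a,x)\log\frac{|x|}{\occ(a,x)}\,,\qquad nH_k(s)=\sum_{|w|=k}|w_s|H_0(w_s)\,.\]
Manzini~\cite{Man01} set $|x|H_0^*(x)=\lfloor\log|x|\rfloor+1$ when $x$ is nonempty and unary, and $|x|H_0^*(x)=|x|H_0(x)$ otherwise. He then defined
\[nH_k^*(s)=\min_Q\sum_{v\in Q}|v_s|H_0^*(v_s)\,,\]
where $Q$ ranges over the sets of strings of length at most $k$ that contain exactly one suffix of each $k$-tuple.

We use two standard facts about $|x|H_0(x)$. It is at least the logarithm of the number of distinct rearrangements of $x$, and it is at least $\sum_i|x_i|H_0(x_i)$ whenever the $x_i$ are disjoint subsequences of $x$. The second fact gives $H_k(s)\leq H_k^*(s)$.

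It is known that~(\ref{eq:form}) with $\kappa=0$ requires $\lambda\geq2$ (see~\cite{FGMS05,GM10}). We repeat the counting argument, keeping track of $\kappa$, to show what we are aiming for.

\begin{lemma} \label{lem:lbound}
If a lossless code satisfies~(\ref{eq:form}) with constants $\lambda,\kappa\geq0$, then $\lambda\geq1$ and $\lambda+\kappa\geq2$.
\end{lemma}

\begin{proof}
Take $k=0$. There are fewer than $2^{x+1}$ encodings of at most $x$ bits. The $2^n$ binary strings of length $n$ have $nH_0^*(s)\leq n$, so $\lambda\geq1$. There are at least $n^2/2$ binary strings with length between 2 and $n$ and exactly one 1. Each has $|s|H_0^*(s)\leq\log n+2$, so $\lambda+\kappa\geq2$. \qed
\end{proof}

To match this lemma we use a two-part code with truncated parameters, in the manner of Rissanen~\cite{Ris84}. We cannot afford even an extra $\log\log n$ bits when $nH_k^*(s)$ is close to $\log n$. Our idea is that, in this case, every number we must write is close either to 0 or to $\log n$.

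Let $b=\lfloor\log n\rfloor$. For an integer $x\geq0$, let $\gamma(x)$ be Elias' gamma code~\cite{Eli75} for $x+1$. Let $\langle x\rangle$ consist of two bits saying which of $x$, $x-b$ and $b-x$ is the smallest nonnegative one, followed by $\gamma$ of that number. Then
\[|\langle x\rangle|\leq2\log(1+\min(x,|x-b|))+3\,.\]

Fix $k$ with $\sigma^k\leq n$ and call the $k$-tuples \emph{contexts}. We write
\[N=\sigma^k,\quad E=nH_k(s),\quad E^*=nH_k^*(s),\quad n_w=|w_s|,\quad E_w=n_wH_0(w_s)\,.\]
The \emph{default} of a context $w$ is the most frequent character in $w_s$, with ties broken alphabetically (also when $w_s$ is empty). A position after the first $k$ is an \emph{exception} if its character is not the default of the context preceding it. Let $j_w$ be the number of exceptions preceded by $w$.

\paragraph{The model.}
If $j_w=0$, we give the default probability 1 in context $w$. Otherwise, let $e_w=\lfloor\log(n_w/j_w)\rfloor$ and $m_w=\lceil n_w/2^{e_w}\rceil$, so that
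\[m_w\leq2j_w\qquad\mbox{and}\qquad n_w\leq m_w2^{e_w}\leq n_w(1+1/j_w)\,.\]
We give each other character $a$ probability $\occ(a,w_s)/(m_w2^{e_w})$, and give what remains to the default. The default's probability is at least its relative frequency, and the exceptions together lose at most $j_w\log(1+1/j_w)<2$ bits. Hence the characters of $s$ after the first $k$ have self-information at most $E+2N$ under this model.

To store the model we write, for each context $w$ in order, its default and $\gamma(\occ(a,w_s))$ for each other character $a$. If $j_w\geq1$ we add $\gamma(m_w)$ and $\langle e_w\rangle$. Let $\mu_w$ be the number of bits written for $w$, and let $\mu=\sum_w\mu_w$. A character other than the default has relative frequency at most $\min(1/2,j_w/n_w)$, so $j_w\leq E_w$ and $e_w\leq E_w$. If $j_w=1$, then $e_w=\lfloor\log n_w\rfloor$. Therefore
\begin{equation} \label{eq:model}
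\mu_w=\Oh{\log(2+E_w)}\mbox{ always,}\qquad\mu_w=\Oh{\log\left(2+\log\frac{n}{n_w}\right)}\mbox{ if }j_w=1\,.
\end{equation}

\paragraph{The phrases.}
Let $L=\lceil\sqrt n\,\rceil$. We cut $s$, from position $k+1$ to its last exception, into \emph{phrases}. A phrase ends at its first exception or after $L$ characters, whichever comes first. A phrase with no exception is a \emph{full run}. From a given context there are at most $\sigma L$ possible phrases, and their probabilities under the model sum to 1.

We approximate a phrase's probability $p$ by multiplying from left to right and rounding down to a multiple of $n^{-3}$ each time. The result $\tilde p$ lies in $[p-n^{-2},p]$. We give the phrase the weight $\lfloor n^2\tilde p\rfloor+2$, which lies in $[n^2p,n^2p+2]$. For each context we lay out intervals of these widths consecutively in $[0,U)$, where $U=n^2+2\sigma L$. The full run comes first, and the other phrases follow in order of length and then of last character.

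Since $n\log(U/n^2)\leq1$, Theorem~\ref{thm:WNC} encodes the phrases of $s$ in at most $E+2N+5$ bits. We pad this code with 0s to exactly $\hat E+2N+5$ bits. Here $\hat E$ is an integer in $[E,E+2]$, which we compute from the counts $\occ(a,w_s)$ by evaluating logarithms to within $n^{-2}$. The padding will let us compare values of $k$ without encoding $s$ for each.

\paragraph{The encoding.}
The \emph{body} consists of $\gamma(k)$, the first $k$ characters of $s$, the model and the padded code. Its length $\ell$ satisfies $|\ell-E-\mu|=\Oh{N}$. The encoding $C_k(s)$ consists of $\langle\ell\rangle$, the $b$ bits of $n$ after its leading 1, and the body. From $\langle\ell\rangle$ the decoder learns $\ell$ or $\ell-b$, and by counting the remaining bits it learns $\ell+b$. It can therefore find $b$, $n$ and the body. We have
\begin{equation} \label{eq:length}
|C_k(s)|\leq E+\log n+\mu+|\langle\ell\rangle|+\Oh{N}\,.
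\end{equation}

\begin{lemma} \label{lem:length}
If $\sigma^k\leq n$ then, for any constant $1<\lambda\leq2$,
\[|C_k(s)|\leq E+\log n+\Oh{N\log(2+E/N)}\quad\mbox{and}\quad|C_k(s)|\leq\lambda E^*+(2-\lambda)\log n+\Oh{N}\,.\]
\end{lemma}

\begin{proof}
By~(\ref{eq:model}) and concavity, $\mu=\Oh{N\log(2+E/N)}$. Thus $\ell=\Oh{E+N}$, so $|\langle\ell\rangle|$ is also $\Oh{N\log(2+E/N)}$, and the first bound follows from~(\ref{eq:length}).

For the second bound we compare $\mu$ and $|\langle\ell\rangle|$ with the slack $S=2E^*-E-\log n$. Let $Q$ attain the minimum in the definition of $E^*$. Since $|Q|\leq N$ and $k\leq n/2$, some $v\in Q$ has $m=|v_s|\geq n/(2N)$. Let $E'$ be the sum of $E_w$ over the contexts $w$ that do not end in $v$. We have $mH_0^*(v_s)\geq\log m$, by definition if $v_s$ is unary and by counting rearrangements otherwise. Hence
\begin{equation} \label{eq:star}
E^*\geq E'+\log n-\Oh{N}\,.
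\end{equation}
Together with $E^*\geq E$, this gives
\begin{equation} \label{eq:slack}
S\geq|E-\log n|-\Oh{N}\,.
\end{equation}

We claim there are numbers $x_w\geq0$ with $\mu_w=\Oh{\log(2+x_w)}$ and $\sum_wx_w\leq2S+\Oh{N}$. Since $S\geq-\Oh{N}$, a bound of $S+\Oh{N}$ on the sum also suffices. There are three cases.
\begin{itemize}
\item Suppose at least two positions of $v_s$ differ from its most frequent character. Then $v_s$ has at least $\binom m2\geq m^2/4$ rearrangements, so $\log n\leq E^*/2+\Oh{N}$. Hence $S\geq\frac32E^*-E-\Oh{N}\geq E/2-\Oh{N}$, and we take $x_w=E_w$ for all $w$.
\item Suppose $E=E'$. Then~(\ref{eq:star}) gives $S\geq E-\Oh{N}$, and again we take $x_w=E_w$.
\item Otherwise exactly one position of $v_s$ differs from its most frequent character, and exactly one context $z$ ending in $v$ has $E_z>0$. Then $j_z=1$ and $E=E'+E_z\leq E'+\log n_z+2$. By~(\ref{eq:star}), $S\geq E'+\log(n/n_z)-\Oh{N}$. We take $x_z=\log(n/n_z)$, as~(\ref{eq:model}) allows, and $x_w=E_w$ for $w\neq z$.
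\end{itemize}
This proves the claim.

Let $\delta=\lambda-1$. Any function that is $\Oh{\log(2+x)}$ is at most $\delta x/4+\Oh{1}$, so the claim gives $\mu\leq\delta S/2+\Oh{N}$. By~(\ref{eq:slack}),
\[|\ell-b|\leq|E-\log n|+\mu+\Oh{N}\leq2S+\Oh{N}\,,\]
so $|\langle\ell\rangle|\leq\delta S/2+\Oh{N}$ as well. Now~(\ref{eq:length}) gives
\[|C_k(s)|\leq E+\log n+\delta S+\Oh{N}=(1-\delta)(E+\log n)+2\delta E^*+\Oh{N}\,,\]
and the second bound follows because $E\leq E^*$ and $\delta\leq1$. \qed
\end{proof}

For an integer $1\leq Z\leq n$, call $k$ \emph{admissible} if $\sigma^k\leq Z$ and $s$ has at most $Z$ exceptions with contexts of length $k$.

\begin{lemma} \label{lem:implementation}
Given $Z$, with two streams we can compute the shortest $C_k(s)$ over all admissible $k$, or report that no $k$ is admissible, using $\Oh{\log n}$ bits of memory, $\Oh{\log n}$ passes and length $\Oh{n+Z^2\sqrt n\log^2n}$. We can recover $s$ from this encoding within the same bounds.
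\end{lemma}

\begin{proof}
We use a constant number of scans, sorts and applications of Lemma~\ref{lem:reread}. In each application, the number of readings times the length of the string read is $\Oh{Z^2\sqrt n\log^2n}$.

Let $K=\lfloor\log_\sigma Z\rfloor$ and $h=\lceil(\log_\sigma n)/4\rceil$. We cut $s$ into chunks of $h$ characters. A chunk's \emph{window} is the chunk together with the $K$ characters before it, padded with blanks at the ends of $s$. The list of all chunks' windows and positions takes $\Oh{n}$ bits. By sorting and scanning it, we obtain a list $X$ of the $\Oh{Zn^{1/4}}$ distinct windows and their multiplicities.

One reading of $X$ gives the $\sigma$ counts $\occ(a,w_s)$ for any one $w$ with $|w|\leq K$, and there are $\Oh{Z}$ such $w$. The counts determine both whether $k$ is admissible and $|C_k(s)|$. Thus, with $\Oh{Z}$ readings we can choose $k$ and write its model, which takes $\Oh{Z\log n}$ bits.

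For each distinct window we next write an $h$-bit mask showing which positions of the chunk are exceptions. This takes $\Oh{Zn^{1/4}\log n}$ readings of $X$ and the model in total. A lookup attaches the masks to the chunks, and a scan lists the positions and characters of the at most $Z$ exceptions. With $\Oh{ZL}$ readings of the model we also write a \emph{run table}, giving for each context the weight of its full run and the context reached after that run.

The model, the exceptions and the run table take $\Oh{Z\log n}$ bits, and with the first $k$ characters they determine the phrases. We go through the phrases keeping the current position and context in memory. A full run takes $\Oh{1}$ readings. For any other phrase, we find its interval with $\Oh{L}$ readings, by following the defaults from the current context and adding up weights. There are at most $\sqrt n$ full runs and $Z$ other phrases, so $\Oh{ZL}$ readings suffice to write $C_k(s)$.

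Now consider decoding. Since $E_w\leq j_w(\log n+2)$, the encoding has $\Oh{Z\log n}$ bits. The decoder reads $n$, $k$ and the number $j$ of exceptions from the header and the model, and it can use $\max(N,j)$ in place of $Z$. It builds the run table as above. For each integer supplied by Theorem~\ref{thm:WNC}, it tests with $\Oh{1}$ readings whether the integer lies in the full run's interval. Only if it does not are $\Oh{L}$ readings spent on finding the phrase. After the $j$th exception all characters are defaults, so the decoder uses the run table to cover the rest of $s$ with full runs and at most one shorter run.

After $\Oh{ZL}$ readings of the encoding and the run table, we thus have $\Oh{\sqrt n+Z}$ records. Each gives a position, a context, a number of defaults that is at most $L$, and possibly an exceptional character. With another $\Oh{ZL}$ readings we tabulate, for each context $w$ and each multiple $i<L$ of $h$, the characters at offsets $i+1,\ldots,i+h$ when we follow the defaults from $w$. We replace each record by the queries $(w,i)$ that cover its defaults, which makes $\Oh{n/h+\sqrt n+Z}$ queries in all. A lookup and a scan then produce $s$. \qed
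\end{proof}

\begin{theorem} \label{thm:polynomial}
Let $\sigma$ and $1<\lambda\leq2$ be constants. With two streams of length $\Oh{n^3}$, $\Oh{\log n}$ bits of memory and $\Oh{\log n}$ passes, we can store $s$ in, and recover it from, an encoding whose length is at most both
\[nH_k(s)+\log n+\Oh{\sigma^k\log\left(2+\frac{nH_k(s)}{\sigma^k}\right)}\quad\mbox{and}\quad\lambda\,nH_k^*(s)+(2-\lambda)\log n+\Oh{\sigma^k}\]
bits, for all $k$ simultaneously.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:implementation} with $Z=n$. Every $k$ with $\sigma^k\leq n$ is admissible, and Lemma~\ref{lem:length} gives the bounds for it. If $\sigma^k>n$, then $|C_0(s)|=\Oh{n}=\Oh{\sigma^k}$. \qed
\end{proof}

\section{Streams of linear length} \label{sec:linear}

With $Z=\lfloor n^{1/5}\rfloor$, Lemma~\ref{lem:implementation} uses streams of length $\Oh{n}$. It remains to deal with the case in which $\sigma^k$ or $nH_k(s)$ exceeds this $Z$. The difficulty is mainly in decoding. Each step of an arithmetic decoder consults the model at a place determined by the previous step. We have no room for a copy of the model per step, and $\Oh{\log n}$ passes allow us only a constant number of lookups by Lemma~\ref{lem:sort}.

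Gonz\'alez and Navarro~\cite{GN06} encoded short blocks of fixed length separately, each with its own context, and decoded them with a table. For us, such blocks would cost too much when the entropy is low. Instead, we cut $s$ according to probability, as in Tunstall coding~\cite{Tun67}, and do so at two scales. \emph{Segments} carry a large multiple of $\log n$ bits of information, so restarting the code at each costs little. \emph{Pieces} carry a small multiple, so there are few distinct pieces and we can store them all in a dictionary. We will show that every segment consists of a constant number of pieces, however long it is, and that the decoder can find them without being told their lengths.

Fix constants $0<\alpha,\beta\leq1$ and integers $c\geq1+4/\alpha$ and $J>4/\beta$. In this section let
\[B=\lfloor n^{1/J}\rfloor+1,\quad h=\lfloor\log_\sigma B\rfloor,\quad\rho=(J+1)(2(c+1)J+1),\quad\tau=n^{-(2\rho+c+2)}\,.\]
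We group the characters of $s$ into \emph{letters} of $h$ characters, setting aside the last $n\bmod h$. This gives a string $t$ of $n'=\Oh{n/\log n}$ letters over an alphabet of at most $B$ letters. For now, fix an integer $q$ with $0\leq q\leq\lceil(\log_\sigma n)/h\rceil$, and call the strings of $q$ letters \emph{states}. There are $M=\sigma^{qh}\leq n^2$ states.

A \emph{block} is a pair $(w,u)$, where $w$ is a state, $u$ is a nonempty string of letters and $wu$ occurs in $t$. If $u$ is a single letter $a$, let $P(w,a)$ be the fraction of the letters following occurrences of $w$ in $t$ that equal $a$, and let $F(w,a)$ be the fraction that are smaller than $a$. Notice $P(w,a)\geq1/n$. We extend these definitions by
\begin{equation} \label{eq:compose}
P(w,uv)=P(w,u)P(w',v)\,,\qquad F(w,uv)=F(w,u)+P(w,u)F(w',v)\,,
\end{equation}
where $w'$ consists of the last $q$ letters of $wu$. We call $P(w,u)$ the block's \emph{probability} and $[F(w,u),F(w,u)+P(w,u))$ its \emph{interval}. As usual in arithmetic coding, the interval of $(w,u)$ contains that of $(w,y)$ if $u$ is a prefix of $y$, and the two are disjoint if neither string is a prefix of the other.

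We compute approximations $\tilde P$ and $\tilde F$ by starting from 1 and 0, applying~(\ref{eq:compose}) one letter at a time, and rounding down to a multiple of $\tau/n^2$ after each step. After $i$ letters the errors are at most $i\tau/n^2$ and $i^2\tau/n^2$, respectively. Thus
\[P-\tau\leq\tilde P\leq P\qquad\mbox{and}\qquad F-\tau\leq\tilde F\leq F\,.\]
These values take $\Oh{\log n}$ bits and depend only on the block, and $\tilde P$ does not increase when we append a letter.

\paragraph{Segments and pieces.}
We cut $t$, after its first $q$ letters, into segments. A segment ends at the first letter that makes its $\tilde P$ smaller than $n^{-c}$, or at the end of $t$. Every segment has probability at least $n^{-c-1}$, and every segment but the last has probability less than $2n^{-c}$.

Call a length \emph{round} if it equals $iB^j$ with $1\leq i<B$ and $0\leq j<J$, and call $j$ its \emph{level}. A block $(w,u)$ is \emph{eligible} if $|u|=1$, or if $|u|$ is round and $\tilde P(w,u)\geq1/B$. We cut each segment into pieces by repeatedly removing the longest eligible prefix of what remains of it.

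\begin{lemma} \label{lem:pieces}
Each segment consists of at most $\rho$ pieces.
\end{lemma}

\begin{proof}
Consider $J+1$ consecutive pieces of a segment. Let $u$ be the longest prefix of their concatenation with probability at least $2/B$; it may be empty. Every block lying inside $u$ has $P\geq2/B$ and so $\tilde P\geq1/B$.

Suppose a piece starts when $r\geq1$ letters of $u$ remain, with $B^j\leq r<B^{j+1}$. Since $r\leq n<B^J$, we have $j<J$, and the next $\lfloor r/B^j\rfloor B^j$ letters form an eligible block. The piece is at least that long, so afterward fewer than $B^j$ letters of $u$ remain. Hence the first $J$ pieces cover $u$, and the $J+1$ pieces together have probability less than $2/B$.

The segment has probability at least $n^{-c-1}$, so it contains at most $(c+1)\log n/\log(B/2)\leq2(c+1)J$ disjoint groups of $J+1$ consecutive pieces. \qed
\end{proof}

\paragraph{The dictionary and the rules.}
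For each piece $(w,u)$, of level $j$ say, the \emph{dictionary} contains all the blocks $(w,u')$ such that $u'$ is a prefix of $u$ and $B^j$ divides $|u'|$. These blocks are eligible and have level $j$.

To spell out the pieces we use a shallow hierarchy of substrings, related to the one Gagie and Gawrychowski~\cite{GG10} used for grammar-based compression. If a block has round length greater than $B^j$ and at most $B^{j+1}$, then $B^j$ divides its length. Its \emph{children} are its at most $B$ consecutive parts of length $B^j$, each with its own state. Starting from a piece, we reach single letters after at most $J$ generations.

The \emph{name} of a block $(w,u)$ consists of $w$, $|u|$, $\tilde F(w,u)$, $\tilde P(w,u)$, the last $q$ letters of $wu$ and the last letter of $u$. It takes $\Oh{\log n}$ bits. We name only dictionary entries and descendants of pieces. Each of these has round length, and is either a single letter or has probability at least $1/B$. Two distinct such blocks with the same state and length have disjoint intervals of width at least $1/n$. Their values of $F$ thus differ by at least $1/n>\tau$, so their values of $\tilde F$ are distinct and in the same order. In particular, distinct blocks have distinct names.

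A \emph{rule} consists of the name of a piece or a descendant of a piece, an index $i$, and the name of that block's $i$th child.

\paragraph{The encoding.}
The encoding $D_q(s)$ contains $n$, $q$, the first $q$ letters, the characters set aside, the names of the distinct dictionary entries, the distinct rules, and a description of each segment in order. Each list is preceded by its number of items.

The description of a segment $(w,y)$ consists of $w$, $|y|$ and a binary fraction $x$, preceded by its number $d$ of bits. We take the least $d$ with $2^{-d}\leq\tilde P(w,y)/8$, and let $x$ be $\tilde F(w,y)+\tilde P(w,y)/2$ truncated to $d$ bits. Then $d\leq\log(1/P(w,y))+5$. Moreover, $x$ is within $P(w,y)/8+2\tau\leq P(w,y)/4$ of the midpoint of the segment's interval, so it lies in the middle half of that interval.

\begin{lemma} \label{lem:size}
If $\sigma^k\leq n$ and $q=\lceil k/h\rceil$, then $|D_q(s)|\leq(1+\alpha)nH_k(s)+\Oh{\sigma^kn^\beta}$.
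\end{lemma}

\begin{proof}
Let $I$ be the sum of $\log(1/P(w,y))$ over all segments. We first show $I\leq nH_k(s)$. Give a character $a$ probability $\occ(a,v_s)/|v_s|$ after a $k$-tuple $v$, or $1/\sigma$ if $v_s$ is empty. The characters of $s$ after the first $k$ then have self-information exactly $nH_k(s)$. Since $qh\geq k$, multiplying $h$ such probabilities defines a distribution on letters for each state. Under these distributions, the letters of $t$ after the first $q$ have self-information at most $nH_k(s)$. By Gibbs' inequality, their self-information $I$ under the empirical distributions $P(w,\cdot)$ is no larger.

The description of a segment takes at most $\log(1/P(w,y))+4\log n$ bits. Every segment but the last contributes more than $(c-1)\log n$ to $I$. Hence the descriptions take at most
\[I+4\log n\left(1+\frac{I}{(c-1)\log n}\right)\leq(1+\alpha)nH_k(s)+4\log n\]
bits in total.

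For each state and each of the fewer than $JB$ round lengths, we name at most $B$ blocks. For length 1 this is because there are at most $B$ letters, and for other lengths it is because the intervals are disjoint and have width at least $1/B$. Each block has at most $B$ rules, and $M\leq\sigma^kB$. The dictionary and rules therefore take $\Oh{MB^3\log n}=\Oh{\sigma^kB^4\log n}=\Oh{\sigma^kn^\beta}$ bits. Everything else takes $\Oh{\log n}$ bits. \qed
\end{proof}

\begin{lemma} \label{lem:encode}
We can compute $D_q(s)$ with a constant number of scans and sorts of lists of $\Oh{n}$ bits.
\end{lemma}

\begin{proof}
For each position of $t$ after the first $q$, we write a record holding the position, its letter $a$ and the preceding state $w$. Lookups in a copy of this list, with keys $(w,a)$ and unit weights, give each record the counts that define $P(w,a)$ and $F(w,a)$. A scan of the records can now compute the names of any disjoint blocks whose starting positions are marked with their lengths, and the names of all their prefixes.

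One scan finds the segments and writes their descriptions, and a lookup marks them. We then find the pieces in $\rho$ rounds. In each round a scan finds, for every unfinished segment, the length of the longest eligible prefix of its remainder, and a lookup marks that piece. Lemma~\ref{lem:pieces} says $\rho$ rounds are enough. Another scan writes the dictionary. For each of the at most $J$ generations, we mark the children, scan to compute their names, and use a lookup by position to attach their parents' names. Finally, we sort to remove duplicate entries and rules.

A piece of $r$ letters contributes at most $r$ dictionary entries, and at most $r$ rules per generation. Every list thus has $\Oh{n'}$ records, or $\Oh{n}$ bits. \qed
\end{proof}

\begin{lemma} \label{lem:decode}
We can recover $s$ from $D_q(s)$ with a constant number of scans and sorts of lists of $\Oh{n}$ bits.
\end{lemma}

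\begin{proof}
We first find the names of the pieces in $\rho$ rounds, removing one piece from every unfinished segment in each round. Let $(w,y)$ be what remains of a segment; its probability is at least $n^{-c-1}$. We keep a record with its position, $w$, $|y|$ and a number $\tilde x$. The invariant is that, after $i<\rho$ rounds, there is a point $x$ in the middle half of the interval of $(w,y)$ with
\begin{equation} \label{eq:invariant}
|\tilde x-x|+\tau\leq(5n)^i\tau\leq n^{-c-2}\,.
\end{equation}
Initially $\tilde x=x$ is the fraction in the segment's description.

Say a dictionary entry $(w,u)$ is \emph{hit} if $\tilde x\in[\tilde F(w,u),\tilde F(w,u)+\tilde P(w,u))$. The point $x$ is at distance at least $n^{-c-1}/4$ from both ends of the interval of $(w,y)$. The error in $\tilde x$ and the error in an approximate endpoint add up to at most $2n^{-c-2}$, which is smaller. Consequently, $(w,u)$ is hit if $u$ is a prefix of $y$. If neither of $u$ and $y$ is a prefix of the other, then $(w,u)$ is not hit, and its approximate interval lies on the same side of $\tilde x$ as its true interval does of $x$. An entry that properly extends $y$ may or may not be hit.

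For each level $j$, we count the number $z_j$ of entries with state $w$ and level $j$ that are hit. This is one lookup for all segments together. Each entry contributes its left endpoint with weight $+1$ and its right endpoint with weight $-1$, and the keys consist of state, level and endpoint.

By the construction of the dictionary, the entries with state $w$ and level $j$ that are prefixes of $y$ have lengths $B^j,2B^j,\ldots,d_jB^j$ for some $d_j\geq0$. We claim
\[d_j=\min\left(z_j,\lfloor|y|/B^j\rfloor\right)\,.\]
Certainly $d_j$ is at most both terms. If no entry with state $w$ and level $j$ properly extends $y$, then $z_j=d_j$. If one does, then the dictionary contains all its prefixes whose lengths are multiples of $B^j$, so $d_j=\lfloor|y|/B^j\rfloor$. This proves the claim.

The next piece $(w,u)$ is the longest eligible prefix of $(w,y)$. It is in the dictionary and all entries are eligible, so $|u|=\max_jd_jB^j$. Among the entries with state $w$ and this length, only $u$ is a prefix of $y$ and none properly extends $y$. The piece is therefore the one with the largest $\tilde F$ not exceeding $\tilde x$, and a second lookup gives us its name.

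Write $y=uy'$ and suppose $y'$ is not empty. The name gives us the next state $w'$, the next position and $|y'|$. Let $F$, $P$, $\tilde F$ and $\tilde P$ be the values for $(w,u)$. By~(\ref{eq:compose}), the point $x'=(x-F)/P$ lies in the middle half of the interval of $(w',y')$. We let $\tilde x'$ be $(\tilde x-\tilde F)/\tilde P$, rounded down to a multiple of $\tau$. Now
\[\frac{\tilde x-\tilde F}{\tilde P}-x'=\frac{(\tilde x-x)+(F-\tilde F)+x'(P-\tilde P)}{\tilde P}\,,\]
where $0\leq x'\leq1$, and $\tilde P\geq1/(2n)$ because the piece is eligible. Hence
\[|\tilde x'-x'|+\tau\leq2n\left(|\tilde x-x|+2\tau\right)+2\tau\leq5n\left(|\tilde x-x|+\tau\right)\,,\]
which maintains~(\ref{eq:invariant}).

By Lemma~\ref{lem:pieces}, after $\rho$ rounds we have the position and name of every piece. We expand them in $J$ more rounds. In each, a scan replaces every block longer than one letter by one query per child, and a lookup in the rules gives the children's names. The blocks in a round are disjoint, so there are at most $n'$ of them. At the end every block is a single letter, which its name contains. We sort by position and write out $s$, adding the first $q$ letters and the characters set aside. The dictionary, the rules and the list of segments also have $\Oh{n'}$ records, so all lists take $\Oh{n}$ bits. \qed
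\end{proof}

\begin{theorem} \label{thm:shallow}
Let $\sigma$ and $0<\alpha,\beta\leq1$ be constants. With two streams of length $\Oh{n}$, $\Oh{\log n}$ bits of memory and $\Oh{\log n}$ passes, we can store $s$ in, and recover it from, $(1+\alpha)nH_k(s)+\Oh{\sigma^kn^\beta}$ bits, for all $k$ simultaneously.
\end{theorem}

\begin{proof}
There are only $\Oh{1}$ choices of $q$, so we compute $D_q(s)$ for each and keep the shortest. Lemmas~\ref{lem:sort}, \ref{lem:encode} and~\ref{lem:decode} give the bounds on the resources. Lemma~\ref{lem:size} gives the bound on the encoding when $\sigma^k\leq n$. Otherwise, $|D_0(s)|=\Oh{n}=\Oh{\sigma^k}$. \qed
\end{proof}

The factor $n^\beta$ prevents this from being an entropy-only bound. However, we can absorb it in all the cases that Lemma~\ref{lem:implementation} left open, which gives our main result.

\begin{theorem} \label{thm:main}
Let $\sigma$, $1<\lambda\leq2$ and $\epsilon>0$ be constants. With two streams of length $\Oh{n}$, $\Oh{\log n}$ bits of memory and $\Oh{\log n}$ passes, we can store $s$ in, and recover it from,
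\[\min\Bigl(\lambda\,nH_k(s)+\log n,\ \ \lambda\,nH_k^*(s)+(2-\lambda)\log n\Bigr)+\Oh{\sigma^{(1+\epsilon)k}}\]
bits, for all $k$ simultaneously. In particular, $2nH_k^*(s)+\Oh{\sigma^{(1+\epsilon)k}}$ bits suffice.
\end{theorem}

\begin{proof}
Let $\theta=\epsilon/(1+\epsilon)$. We apply Lemma~\ref{lem:implementation} with $Z=\lfloor n^{1/5}\rfloor$, and Theorem~\ref{thm:shallow} with $\alpha=(\lambda-1)/2$ and $\beta=\theta/5$. We output a flag bit and the shorter encoding, or the second if the first does not exist. The bounds on the resources are immediate.

Fix any $k$, and again write $N=\sigma^k$ and $E=nH_k(s)$. Suppose $\max(N,E)\leq Z$. There are at most $E$ exceptions, so $k$ is admissible. Both bounds then follow from Lemma~\ref{lem:length}, since any term that is $\Oh{N\log(2+E/N)}$ is at most $(\lambda-1)E+\Oh{N}$.

Now suppose $\max(N,E)>Z$. Then $n^\beta=\Oh{N^\theta+E^\theta}$, so the second encoding has at most
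\[(1+\alpha)E+\Oh{N^{1+\theta}+NE^\theta}\]
bits. Since $1/(1-\theta)=1+\epsilon$, Young's inequality gives $NE^\theta\leq\xi E+\Oh{N^{1+\epsilon}}$ for any constant $\xi>0$. Taking $\xi$ small enough and using $\theta<\epsilon$, we see that the encoding has at most $\lambda E+\Oh{N^{1+\epsilon}}$ bits. This implies both bounds, because $E\leq nH_k^*(s)$ and $\lambda\leq2$. \qed
\end{proof}

By Lemma~\ref{lem:lbound}, neither coefficient in $\lambda\,nH_k^*(s)+(2-\lambda)\log n$ can be lowered without raising the other, whatever the resources and whatever $g_k$. The second stream is also needed. Gagie~\cite{Gag12} showed that any lossless algorithm with one stream and polylogarithmic memory and passes writes $\Omega(n)$ bits on some strings for which both $\sigma^k$ and $nH_k^*(s)$ are polylogarithmic.

The price we pay for short streams is the additive term, which is $\Oh{\sigma^k}$ in Theorem~\ref{thm:polynomial} but $\Oh{\sigma^{(1+\epsilon)k}}$ in Theorem~\ref{thm:main}. It comes from storing the dictionary and the rules, and we do not know whether it can be avoided.

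\begin{open}
Can we encode and decode within an entropy-only bound with $g_k=\Oh{\sigma^k}$, using $\Oh{\log n}$ bits of memory and $\Oh{\log n}$ passes over two streams of length $\Oh{n}$?
\end{open}

\end{document}
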